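# Minimax Estimation of Direct Effects in Temporal Dependent Experiments: The White-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the switchback design can be improved for estimating the direct effect in the linear varying coefficient decision process of Luo et al. (2024). We allow all adaptive designs and all estimators, and assume Gaussian errors with known daily covariance $\Sigma$ and known state coefficients. Let $w$ be the largest trace of a nonnegative diagonal matrix dominated by $\Sigma$. With $n$ days, the minimax mean squared error is at least $4w/n$. As $n\to\infty$, it exceeds this limit by a factor of at most $\pi/2$, and this constant is sharp. We then find how many days are needed to approach the limit. Suppose that white noise accounts for at least a fraction $1/\kappa$ of each error variance, that $\kappa\to\infty$ with $\kappa=e^{2an+o(n)}$, and that a day has at most $\exp(n^{1/5})$ intervals. The worst-case factor converges to an explicit function $\Lambda(a)$ if $a<\log 2$, and diverges otherwise. The threshold is therefore $\log_4\kappa$ days. Finally, the switchback with least squares is within an additive constant of the optimal normalized risk for smooth or AR(1) random effects, but can lose an unbounded factor for other nonnegatively correlated ones.

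## 1. Introduction

Ride-sharing platforms commonly compare two policies by alternating between them in one city. Each of $n$ days is divided into $m$ intervals, and the outcome errors within a day share a random effect caused by weather, events and other unrecorded conditions. Luo et al. (2024) modelled such experiments by a varying coefficient decision process. They showed, under sign conditions, that the switchback design estimates the direct effect (DE) at least as accurately as the alternating-day design, because random effects in adjacent intervals partly cancel. For AR(1) errors with correlation $\rho$ and no carryover, they obtained the limiting variance ratio $(1-\rho)^2/(1+\rho)^2$.

This comparison covers two designs and one estimator, and it leaves the limit of the cancellation unknown. Finding that limit raises three difficulties. Firstly, a design may use a different schedule each day and may react to past data. Secondly, the treatment effect varies over time, so a noisy interval cannot simply be given less weight. Thirdly, experiments last a few weeks at most, so $n$ is usually smaller than $m$. The continuous design measures of classical theory then need not be implementable.

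We make three contributions. They concern the minimax mean squared error (MSE) for DE when the errors are Gaussian, and their covariance $\Sigma$ and the state coefficients are known.

Firstly, we show that the large-sample risk is governed by the *white-noise content* $w(\Sigma)$, the largest total variance that can be attributed to errors uncorrelated over time. No procedure has worst-case MSE below $4w(\Sigma)/n$. As $n\to\infty$, every other component of the error can be removed at the price of a factor of at most $\pi/2$, whatever its size, rank or smoothness. The factor is sharp (Theorem 1).

Secondly, in our main result, we find how the price depends on the number of days (Theorem 2). We measure the strength of the random effects by a ratio $\kappa$ of total variance to white-noise variance, and allow $m\le\exp(n^{1/5})$. As $n,\kappa\to\infty$, the worst-case price is an explicit function of $(\log\kappa)/n$, which rises from $\pi/2$ and diverges at $n=\log_4\kappa$.

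Thirdly, we place the switchback design against these limits (Theorem 3). Under the smooth and AR(1) error models of Luo et al., its normalized risk is optimal up to an additive constant. In particular, their AR(1) ratio cannot be improved by any design or estimator. Nonnegative correlation alone gives no such guarantee.

### 1.1. Related works

The closest works are Luo et al. (2024) and Wen et al. (2025). The latter compares switchbacks of different periods under autocorrelated errors for several estimators. Zhu et al. (2025) optimize cluster-randomized designs for a doubly robust estimator under spatial correlation, and Wen et al. (2026) construct robust sequential designs. Other optimality results concern design-based models (Bojinov et al., 2023; Hu, 2026) or time-invariant effects with independent errors (Guo and Liang, 2026). We optimize over the design and the estimator together, for time-varying effects and an arbitrary $\Sigma$.

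Optimal repeated measurement designs under a general covariance were characterized by Kushner (1997), for effects that are constant across periods. Our formula for the large-sample risk is an instance of Elfving's duality (Elfving, 1952; Sagnol, 2011). The quantity $w(\Sigma)$ comes from minimum trace factor analysis and test reliability (Jackson and Agunwamba, 1977; Shapiro, 1982).

The constant $\pi/2$, the Gaussian rounding behind it and the extremal example on the sphere belong to the positive semidefinite Grothendieck inequality (Rietz, 1974; Nesterov, 1998; see Khot and Naor, 2012). Bhat et al. (2020) used this inequality to design experiments with a constant effect. Borusyak et al. (2026) optimize a design jointly with an instrument for a constant spillover coefficient, and also obtain a $\pi/2$ rounding guarantee. Theorem 1 uses the same tools. What it adds is the identification of the minimax risk with the factor-analytic quantity, up to a sharp constant.

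Theorem 2 is related to random number partitioning (Karmarkar et al., 1986; Lueker, 1998), where Borgs et al. (2004) studied phase transitions under a cardinality constraint. Bertsimas et al. (2015) and Kallus (2018) observed that a fixed number of observed covariates can be balanced to exponential accuracy. In our problem the random effects are unobserved, are redrawn every day and have arbitrary rank, and the numbers being partitioned are the weights of the estimator. To our knowledge, the threshold and the curve in Theorem 2 are new.

### 1.2. Paper outline

Section 2 formulates the problem and gives a design and estimation procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Minimax policy evaluation for temporal dependent experiments

### 2.1. Model and risk

For day $i\le n$ and interval $t\le m$, let $S_{it}$ be the state, $A_{it}\in\{0,1\}$ the policy and $Y_{it}$ the outcome. We take $n\ge2$ throughout. The linear model of Luo et al. is

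$$
\begin{aligned}
Y_{it}&=\beta_0(t)+S_{it}^\top\beta(t)+A_{it}\gamma(t)+e_{it},\\
S_{i,t+1}&=\phi_0(t)+\Phi(t)S_{it}+A_{it}\Gamma(t)+\varepsilon_{it,S},
\end{aligned}\tag{1}
$$

and $\mathrm{DE}=\sum_t\gamma(t)$. The average treatment effect (ATE) is DE plus an indirect effect that depends only on $\beta$, $\Phi$ and $\Gamma$.

**Assumption 1.** The vectors $e_i=(e_{i1},\dots,e_{im})^\top$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. They are independent of the initial states and state noises, which are i.i.d. across days and have finite second moments.

Assumption 1 is in force in all results. A *design* is any rule that chooses $A_{it}$ from $S_{it}$, all earlier observations and external randomization.

**Definition 1.** With $\Sigma$, $\beta$ and the state model known, the normalized minimax risk is

$$
R_n(\Sigma)=\frac n4\ \inf_{\text{design},\ \widehat{\mathrm{DE}}}\ \sup_{\beta_0,\gamma\in\mathbb R^m}\mathbb E(\widehat{\mathrm{DE}}-\mathrm{DE})^2 .
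$$

This definition describes a platform that has learned $\Sigma$ and $\beta$ from historical data. It places no restriction on the carryover coefficients $\Gamma$. Lower bounds on $R_n$ remain valid when less is known.

### 2.2. Admissible weights and the white-noise content

Call an $n\times m$ matrix $U=(u_{it})$, with rows $u_i^\top$, *admissible* if for every $t$ there is a set $I_t$ of days such that

$$
\sum_{i=1}^n u_{it}=0\qquad\text{and}\qquad\sum_{i\in I_t}u_{it}=\frac n2 .\tag{2}
$$

Put $Q(U)=n^{-1}\sum_iu_i^\top\Sigma u_i$ and $\widetilde Y_{it}=Y_{it}-S_{it}^\top\beta(t)$. If interval $t$ is treated on the days in $I_t$, then $(2/n)\sum_{i,t}u_{it}\widetilde Y_{it}$ is unbiased for DE, with variance $4Q(U)/n$. No other procedure does better.

**Lemma 1.** $R_n(\Sigma)=\min\{Q(U):U\text{ admissible}\}$.

**Definition 2.** The white-noise content of $\Sigma$ is

$$
\begin{aligned}
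w(\Sigma)&=\max\{\operatorname{tr}W:\ W\text{ diagonal},\ 0\preceq W\preceq\Sigma\}\\
&=\min\{\operatorname{tr}(\Sigma X):\ X\succeq0,\ X_{tt}\ge1\text{ for all }t\}.
\end{aligned}\tag{3}
$$

The two semidefinite programs are dual and strictly feasible, so their values agree and are attained. We also define

$$
V(\Sigma)=\inf\{\mathbb E\,u^\top\Sigma u:\ \mathbb E|u_t|\ge1\text{ for all }t\},\tag{4}
$$

where $u$ ranges over square-integrable random vectors in $\mathbb R^m$. Replacing $\mathbb E|u_t|$ by $\mathbb Eu_t^2$ in (4) gives $w(\Sigma)$.

### 2.3. Design and estimation procedure for DE

The following procedure draws the weights first and derives the policies from them. It uses a working covariance $\widehat\Sigma$ and does not use $\beta$.

**Algorithm 1.** Design and estimation of DE.

1. Solve the second program in (3) for $\widehat\Sigma$, and call the solution $\widehat X$.
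2. Draw $u_1,\dots,u_n$ independently from $N\{0,(\pi/2)\widehat X\}$.
3. Given these vectors, independently set $A_{it}=1$ with probability $\{1+\operatorname{sign}(u_{it})\widehat X_{tt}^{-1/2}\}/2$.
4. For each $t$, regress $Y_{it}$ on $(1,S_{it}^\top,A_{it})$ with instruments $(1,S_{it}^\top,u_{it})$. Let $\widehat{\mathrm{DE}}$ be the sum over $t$ of the coefficients of $A_{it}$.

Steps 1 and 2 concentrate the weights on directions in which the error is small. Step 3 ensures $\mathbb E(u_{it}A_{it})=1/2$, the population version of (2). Step 4 adjusts for the intercept and the state.

## 3. Theoretical analysis

Firstly, we characterize the risk for a fixed covariance matrix.

**Theorem 1.**

(i) For all $n$ and $\Sigma$, $R_n(\Sigma)\ge V(\Sigma)\ge w(\Sigma)$.

(ii) For every fixed $\Sigma$, $\lim_{n\to\infty}R_n(\Sigma)=V(\Sigma)\le(\pi/2)\,w(\Sigma)$.

(iii) The supremum of $V(\Sigma)/w(\Sigma)$ over all $m$ and $\Sigma$ equals $\pi/2$, even if $\Sigma$ is required to have positive entries.

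Theorem 1 has a reading in terms of test reliability. Let $n$ be even, $x=(1,-1,1,\dots)^\top$ and $s(\Sigma)=x^\top\Sigma x$. Least squares applied to $\widetilde Y$ in each interval has weights $u_i=\pm\mathbf 1$ under the alternating-day design and $u_i=\pm x$ under the switchback. The switchback therefore removes the fraction $1-s(\Sigma)/\mathbf 1^\top\Sigma\mathbf 1$ of the variance. This is the odd–even split-half reliability of the errors (Guttman, 1945). By part (i), no procedure removes more than $1-w(\Sigma)/\mathbf 1^\top\Sigma\mathbf 1$, which is their greatest lower bound to reliability.

The lower bound does not rely on large or irregular effects.

**Proposition 1.** Let $W\ne0$ be diagonal with $0\preceq W\preceq\Sigma$. Starting from any parameter value, add $\theta W_{tt}$ to $\gamma(t)$ and subtract $\theta W_{tt}/2$ from $\beta_0(t)$. For every design, estimator and $\theta_0>0$,

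$$
\frac n4\sup_{|\theta|\le\theta_0}\mathbb E(\widehat{\mathrm{DE}}-\mathrm{DE})^2\ \ge\ \frac{\operatorname{tr}W}{1+4\pi^2/(n\theta_0^2\operatorname{tr}W)} .
$$

The same bound holds for ATE.

When the measurement errors have a common variance $\sigma^2$, the choice $W=\sigma^2I$ shifts the coefficient curves by constants. The bound then applies to kernel-smoothed estimators under any restriction on the derivatives of the curves.

In the absence of carryover, the upper bound is attained without knowing $\beta$ and with only approximate knowledge of $\Sigma$.

**Proposition 2.** Suppose that $\Gamma\equiv0$, that each $\operatorname{Cov}(S_{it})$ is nonsingular, and that $\widehat\Sigma$ is a fixed matrix with $(1-\epsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon)\Sigma$ for some $0\le\epsilon<1$. For fixed $m$, Algorithm 1 satisfies

$$
\sqrt n(\widehat{\mathrm{DE}}-\mathrm{DE})\xrightarrow{d}N(0,4v),\qquad v\le\frac\pi2\cdot\frac{1+\epsilon}{1-\epsilon}\,w(\Sigma).
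$$

Secondly, we let $m$ and the random effects grow with $n$. Let $\kappa(\Sigma)$ be the least $\kappa$ such that $\operatorname{diag}(\Sigma)\preceq\kappa\Sigma$. If the error is a random effect plus independent measurement errors with variances $\sigma_t^2$, then $\kappa(\Sigma)\le\max_t\Sigma_{tt}/\sigma_t^2$. Define the worst-case price

$$
\mathcal C(n,\kappa)=\sup\left\{\frac{R_n(\Sigma)}{w(\Sigma)}:\ m\le\exp(n^{1/5}),\ \kappa(\Sigma)\le\kappa\right\}.
$$

For $Z\sim N(0,1)$ and $0\le a<\log2$, put

$$
\psi(b)=\mathbb E\log(1+e^{bZ}),\qquad\mu(a)=\inf_{b>0}\frac{\psi(b)-a}{b},\qquad\Lambda(a)=\frac1{4\mu(a)^2}.
$$

By Lemma 2 in the Appendix, $\Lambda$ is continuous and increases from $\Lambda(0)=\pi/2$ to infinity.

**Theorem 2.** Suppose that $\kappa_n\to\infty$ and $(\log\kappa_n)/(2n)\to a\in[0,\infty)$.

(i) If $a<\log2$, then $\mathcal C(n,\kappa_n)\to\Lambda(a)$.

(ii) If $a\ge\log2$, then $\mathcal C(n,\kappa_n)\to\infty$ and $\mathcal C(n,\kappa_n)=\kappa_n4^{-n}e^{o(n)}$.

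Both statements remain true if the supremum is restricted to matrices with positive entries and $m\le2n^3$.

We make two remarks. First, the factor $\pi/2+o(1)$ survives when $m$ is much larger than $n$ and the random effects are $e^{o(n)}$ times as large as the white noise. Second, the curve $\Lambda$ expresses a trade-off. The optimal weights are nearly Gaussian, and variance is smallest when the days with positive weights are the treated ones. But (2) must hold exactly, and any correction to the weights lets the random effects back in. Keeping the correction below $\kappa^{-1/2}\approx e^{-an}$ requires about $e^{an}$ candidate sets $I_t$. The number $n\mu(a)$ is, to first order, the largest sum reached by that many subsets of $n$ standard Gaussian weights. There are only $2^n$ subsets, which explains the threshold.

Thirdly, we assess the switchback design with least squares, whose normalized risk is $s(\Sigma)$.

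**Theorem 3.** Let $n$ and $m$ be even.

(i) Suppose that $\Sigma_{jt}=K(j/m,t/m)+\sigma_t^2\mathbb I(j=t)$, where $K$ is a twice continuously differentiable covariance function with $|\partial_1\partial_2K|\le M_K$. Then

$$
\sum_t\sigma_t^2\le R_n(\Sigma)\le s(\Sigma)\le\sum_t\sigma_t^2+\frac{M_K}4 .
$$

(ii) Suppose that $\Sigma_{jt}=\rho^{|j-t|}$ with $0<\rho<1$. Then

$$
m\frac{1-\rho}{1+\rho}\le R_n(\Sigma)\le s(\Sigma)\le m\frac{1-\rho}{1+\rho}+\frac12 .
$$

If $\rho\le(\sqrt5-1)/2$, then $R_n(\Sigma)=s(\Sigma)$, so the switchback is exactly minimax. If $\rho>(\sqrt5-1)/2$, then $V(\Sigma)<s(\Sigma)$ for all large $m$.

(iii) Suppose that $e_{i,2j-1}=\xi_{ij}+\varepsilon_{i,2j-1}$ and $e_{i,2j}=2\xi_{ij}+\varepsilon_{i,2j}$, with independent $\xi_{ij}\sim N(0,1)$ and $\varepsilon_{it}\sim N(0,\sigma^2)$. Under every non-adaptive design that uses both policies in each interval, least squares applied to $\widetilde Y$ in each interval has normalized risk at least $m/2$. In contrast, $R_n(\Sigma)\le5\sigma^2m/2$ whenever $4$ divides $n$.

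Parts (i) and (ii) cover the error models in Assumption 1 and Corollary 1 of Luo et al. In part (iii) all covariances are nonnegative, as their Theorem 3 requires, yet the loss is at least a factor $1/(5\sigma^2)$.

## 4. Discussion

The upper bounds assume that $\beta$ is known or, in Proposition 2, that there is no carryover. Some assumption of this kind is necessary.

**Proposition 3.** Let $\Sigma_{jt}=\rho^{|j-t|}$ with $0<\rho<1$, $S_{i1}=0$ and $S_{i,t+1}=\rho S_{it}+A_{it}$. If the supremum in Definition 1 also runs over $\beta$, the normalized minimax risk is at least $m(1-\rho^2)$.

For large $m$, this is about $(1+\rho)^2$ times the white-noise content, a factor that can exceed $\pi/2$.

Three questions remain open. Firstly, we do not know the analogue of Theorem 2 when $\beta$ or $\Sigma$ must be learned during the experiment. Secondly, the design behind Theorem 2 solves subset-sum problems to exponential precision, and we do not know which part of the curve can be reached in polynomial time. Thirdly, our upper bounds do not cover the indirect effect or spatial spillovers.

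# Appendix

We write $|\cdot|$ for the Euclidean norm and $z(I)=\sum_{i\in I}z_i$ for a subset sum.

## A. Auxiliary lemmas

Let $p(z)=1/(1+e^{-z})$ and $H(b)=\psi(b)-b\psi'(b)$.

**Lemma 2.** The map $y\mapsto\psi(\sqrt y)$ is increasing and concave on $[0,\infty)$. The function $H$ decreases strictly from $\log2$ to $0$ on $[0,\infty)$. For $0<a<\log2$, $\mu(a)=\psi'(b_a)$, where $H(b_a)=a$. On $[0,\log2)$, $\mu$ is continuous and decreases strictly from $(2\pi)^{-1/2}$ to $0$.

*Proof.* Since $\mathbb EZ=0$, we have $\psi(b)=\mathbb E\log\{2\cosh(bZ/2)\}$. The first claim follows because $\tanh(z)/z$ is positive and decreasing on $(0,\infty)$.

Next, $\psi'(b)=\mathbb E\{Zp(bZ)\}$ increases strictly from $0$ to $\mathbb E\max(Z,0)=(2\pi)^{-1/2}$. The function $H(b)$ is the expected entropy of a Bernoulli variable with mean $p(bZ)$. Hence $H(0)=\log2$ and $H(\infty)=0$, while $H'(b)=-b\psi''(b)<0$ for $b>0$.

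The derivative of $\{\psi(b)-a\}/b$ is $\{a-H(b)\}/b^2$. For $a>0$ the minimum is therefore at $b_a$ and equals $\psi'(b_a)$. For $a=0$ the infimum is $\lim_{b\to\infty}\psi(b)/b=(2\pi)^{-1/2}$. The last claim follows. ∎

**Lemma 3.** Fix $0<a'<\log2$ and $0<\mu'<\mu(a')$. There is $c>0$ such that, for all large $n$, some centred Gaussian vector $v\in\mathbb R^n$ has the following properties.

(a) $\sum_iv_i=0$ and $\mathbb E|v|^2\le n+O(n^{3/4})$.

(b) For each $T\in[0,\mu'n]$, with probability at least $1-\exp(-cn^{1/4})$, some nonempty $I\subseteq\{1,\dots,n-1\}$ satisfies $|v(I)-T|\le e^{-a'n}$.

*Proof.* Let $J=\lceil n^{1/4}\rceil$, and let $L$ be the least integer with $2^L-1\ge2n(J+2)$. Put $N=n-JL-\lceil\sqrt n\rceil=n-o(n)$. Take independent standard normal variables $z_1,\dots,z_N,\zeta_1,\dots,\zeta_J$. The coordinates of $v$ are, in order:

- the variables $z_1,\dots,z_N$;
- the variables $2^l\zeta_j/(2n)$, for $j\le J$ and $0\le l<L$;
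- $\lceil\sqrt n\rceil$ equal coordinates that make the total zero.

Since $2^L/n=O(J)$, the three groups contribute $N$, $O(J^3)$ and $O(\sqrt n)$ to $\mathbb E|v|^2$. This proves (a). For (b), the first group will match $T$ modulo a small period, and the second will supply the missing multiple of that period.

**Step 1: many subsets have a large sum.** By Lemma 2, choose $b$ slightly below $b_{a'}$ so that $H(b)>a'$ and $\psi'(b)>\mu'$. Choose $a''\in(a',H(b))$ and $0<\epsilon<\mu'/2$ such that

$$
H(b)-(2b+1)\epsilon>a'',\qquad\psi'(b)-2\epsilon>\mu'.
$$

By Chernoff bounds, the following hold except with probability $\exp(-c_1\sqrt n)$, for some $c_1>0$:

$$
\begin{gathered}
\Big|\sum_iz_ip(bz_i)-n\psi'(b)\Big|\le\epsilon n,\qquad\sum_i\log(1+e^{bz_i})\ge n\{\psi(b)-\epsilon\},\\
\sum_iz_i^2\le2n,\qquad\sum_iz_i\le\epsilon n,\qquad\max_i|z_i|\le J-1 .
\end{gathered}\tag{5}
$$

Fix such a $z$, and include each $i\le N$ in a random set $I$ independently with probability $p(bz_i)$. The variance of $z(I)$ is at most $n/2$. Thus $|z(I)-n\psi'(b)|\le2\epsilon n$ with probability at least $1/2$. Each set with this property has probability

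$$
\frac{e^{bz(I)}}{\prod_i(1+e^{bz_i})}\le\exp[-n\{H(b)-(2b+1)\epsilon\}].
$$

Hence, for large $n$, at least $e^{a''n}$ sets satisfy $z(I)\ge\mu'n+1$.

**Step 2: many subsets have a sum just below $T$.** Except with probability $e^{-c_2J}$, some $\zeta_j$ lies in $[1,2]$. Condition on such a value of $(\zeta_1,\dots,\zeta_J)$, and put $q=\zeta_j/(2n)\in[1/(2n),1/n]$. By binary expansion, every multiple of $q$ in $[0,J+2]$ is a subset sum of the second group.

Write $z_i=y_i+qr_i$, with $y_i\in q\mathbb Z$ and $r_i\in[0,1)$. Then $0\le z(I)-y(I)\le1$ for every $I$. Let $E$ be the event that

$$
\max_i|y_i|\le J,\qquad\sum_i|y_i|\le2n,\qquad\sum_iy_i\le\epsilon n,\qquad\#\{I:y(I)\ge\mu'n\}\ge e^{a''n}.
$$

This event depends only on $y$, and (5) implies it.

On $E$, take a set $I$ with $y(I)\ge\mu'n>T-1$. Its complement in $\{1,\dots,N\}$ has $y$-sum at most $-\mu'n/2\le T-1$. Toggle the membership of $1,2,\dots,N$ in order, and stop when the $y$-sum first becomes at most $T-1$. The resulting set has $y$-sum in $[T-1-J,T-1]$. Together with the number of steps, it determines $I$. Therefore the family

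$$
\mathcal F=\{I\neq\emptyset:\ T-1-J\le y(I)\le T-1\}
$$

has at least $e^{a''n}/n-1$ members. It depends only on $y$, and each member satisfies $0\le T-z(I)\le J+1$.

**Step 3: one of these subsets matches $T$ modulo $q$.** Given $y$, the $r_i$ are independent, with densities on $[0,1)$ proportional to $\exp\{-(y_i+qr_i)^2/2\}$. On $E$, their joint density is at most $\exp\{\sum_i(q|y_i|+q^2)\}\le e^3$. At the cost of this factor, we may take $r$ uniform on $[0,1)^N$.

For distinct nonempty sets $I$, the variables $r(I)$ modulo one are then uniform and pairwise independent. Indeed, one of any two such sets contains an index outside the other. This is the hashing property of subset sums (Impagliazzo and Naor, 1996).

Put $\delta=e^{-a'n}$, which is less than $q/2$ for large $n$. For each $I\in\mathcal F$, the probability that $T-z(I)$ is within $\delta$ of $q\mathbb Z$ is $2\delta/q\ge\delta$. By Chebyshev's inequality, this fails for all $I\in\mathcal F$ with probability at most

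$$
1/(\delta\,\#\mathcal F)\le2ne^{-(a''-a')n}.
$$

If it holds for $I$, the nearest multiple of $q$ lies in $[0,J+2]$. Adding the corresponding coordinates of the second group to $I$ gives the required set. Summing the three failure probabilities proves (b). ∎

## B. Proof of Lemma 1

The estimator in Section 2.2 gives the upper bound. For the lower bound, let $\vartheta=(\beta_0,\gamma)$ have the prior $N(0,kI)$, and write $\mathrm{DE}=c^\top\vartheta$. For an assignment matrix $A\in\{0,1\}^{n\times m}$, stack the outcomes as $\widetilde Y=Z_A\vartheta+e$. Put $\Omega=I_n\otimes\Sigma$ and $M_A=Z_A^\top\Omega^{-1}Z_A$.

Under any design, the conditional laws of the states and actions given the past do not involve $\vartheta$. The likelihood is therefore proportional to

$$
\exp\{-(\widetilde Y-Z_A\vartheta)^\top\Omega^{-1}(\widetilde Y-Z_A\vartheta)/2\},
$$

evaluated at the realized $A$. The posterior variance of DE is $c^\top(M_A+I/k)^{-1}c$. Hence the worst-case MSE of any procedure is at least the minimum of this quantity over the finitely many $A$.

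Let $k\to\infty$. The quantity tends to infinity if $c$ is outside the range of $M_A$. Otherwise it tends to $c^\top M_A^+c$, which by the Gauss–Markov theorem is the least variance of a linear unbiased estimator under $A$. Finally, $(2/n)\sum_{i,t}u_{it}\widetilde Y_{it}$ is unbiased exactly when (2) holds with $I_t=\{i:A_{it}=1\}$. ∎

## C. Proof of Theorem 1

**Part (i).** By (2), each column of an admissible $U$ satisfies $\sum_i|u_{it}|\ge n$. A uniformly chosen row is thus feasible in (4), and $R_n\ge V$. Any feasible $u$ has $\mathbb Eu_t^2\ge1$, so $\mathbb Euu^\top$ is feasible in (3). Hence $V\ge w$.

**Part (ii).** Let $u$ be feasible in (4). After multiplying it by an independent random sign, we may assume $\mathbb Eu=0$. Given $u$, set $A_t=1$ with probability $\{1+\operatorname{sign}(u_t)/\mathbb E|u_t|\}/2$, so that $\mathbb E(u_tA_t)=1/2$.

Draw $n$ independent copies of $(u,A)$. Centre column $t$ at its mean $\bar u_t$, and divide it by $(2/n)\sum_i(u_{it}-\bar u_t)A_{it}$. Almost surely, the means tend to zero and the divisors tend to one. The resulting matrix is therefore admissible for large $n$, and its value of $Q$ tends to $\mathbb Eu^\top\Sigma u$. Hence $\limsup R_n\le V$.

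If $X$ solves (3), then $u\sim N\{0,(\pi/2)X\}$ has $\mathbb E|u_t|=X_{tt}^{1/2}\ge1$. Thus $V\le(\pi/2)w$.

**A family of covariance matrices.** The following construction is used again in Appendix E. It modifies Grothendieck's example by adding a random radius.

Fix $\epsilon\in(0,1/2)$. Let $G\sim N(0,I_r)$ and $g=\mathbb E|G|$, with $r$ so large that $g^2\ge(1-\epsilon)r$. Let $v=\ell g\omega$, where $\omega$ is uniform on the unit sphere of $\mathbb R^r$, and $\ell$ is independent and uniform on $[1-\epsilon,1]$. The length and direction of $G$ are independent. Jensen's inequality therefore gives, for convex $f$ and $\theta\in\mathbb R^r$,

$$
\mathbb Ef(g\,\theta^\top\omega)\le\mathbb Ef(|\theta|Z).\tag{6}
$$

Draw independent copies $v_1,\dots,v_k$ of $v$, and set $v_{k+t}=-v_t$ and $m=2k$. Let $B$ be the $m\times r$ matrix with rows $v_t^\top$, and let $\Pi$ be the orthogonal projection onto its column space. For $0<\sigma<1$, define

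$$
\Sigma=\sigma^2\Pi+(I-\Pi)+\mathbf 1\mathbf 1^\top .
$$

This matrix has positive entries and diagonal entries at most $2$, and $\Sigma\succeq\sigma^2I$. The matrix $BB^\top/\{(1-\epsilon)g\}^2$ is feasible in (3), and $B^\top\mathbf 1=0$. Therefore

$$
\kappa(\Sigma)\le2/\sigma^2,\qquad w(\Sigma)\le\sigma^2m/(1-\epsilon)^2.\tag{7}
$$

Since $\mathbb Evv^\top\succeq(1-\epsilon)^3I$, we have $B^\top B\succeq(1-\epsilon)^4mI$ with probability tending to one as $k\to\infty$. On this event, write any $u\in\mathbb R^m$ as $u=B\theta+\Delta$ with $\Delta=(I-\Pi)u$. Then

$$
u^\top\Sigma u\ge(1-\epsilon)^4\sigma^2m|\theta|^2+|\Delta|^2 .\tag{8}
$$

**Part (iii).** By (6), $\mathbb E|\theta^\top v|\le\sqrt{2/\pi}\,|\theta|$. By the uniform law of large numbers on the unit sphere, for large $k$ there is a realization that satisfies both (8) and

$$
m^{-1}\sum_t|\theta^\top v_t|\le(\sqrt{2/\pi}+\epsilon)|\theta|\qquad\text{for all }\theta.
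$$

For $u$ feasible in (4), the Cauchy–Schwarz inequality and (8) give

$$
\begin{aligned}
1\le\frac1m\sum_t\mathbb E|u_t|&\le(\sqrt{2/\pi}+\epsilon)(\mathbb E|\theta|^2)^{1/2}+(\mathbb E|\Delta|^2/m)^{1/2}\\
&\le\left\{\frac{\sqrt{2/\pi}+\epsilon}{(1-\epsilon)^2}+\sigma\right\}\left(\frac{\mathbb Eu^\top\Sigma u}{\sigma^2m}\right)^{1/2}.
\end{aligned}
$$

Combine this with (7), take $\sigma=\epsilon$, and let $\epsilon\to0$. ∎

## D. Proof of the upper bounds in Theorem 2

Fix $a'$ and $\mu'$ as in Lemma 3. Write its Gaussian vector as $v=M\zeta$, where $M$ is deterministic and $\zeta$ is standard normal. Let $m\le\exp(n^{1/5})$, let $X$ solve (3), and let $G$ be a matrix with independent $N(0,X)$ rows. Put $U^0=MG/(2\mu')$.

Column $t$ of $U^0$ sums to zero and is distributed as $X_{tt}^{1/2}v/(2\mu')$. Moreover,

$$
\mathbb EQ(U^0)=\frac{\mathbb E|v|^2}{n}\cdot\frac{\operatorname{tr}(\Sigma X)}{4\mu'^2}\le\{1+o(1)\}\frac{w(\Sigma)}{4\mu'^2}.
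$$

Apply Lemma 3(b) to column $t$ with $T=\mu'nX_{tt}^{-1/2}\le\mu'n$. Except with probability $m\exp(-cn^{1/4})=o(1/n)$, every column has a nonempty set $I_t\not\ni n$ such that

$$
d_t:=\frac n2-\sum_{i\in I_t}u^0_{it}\qquad\text{satisfies}\qquad|d_t|\le\frac{X_{tt}^{1/2}e^{-a'n}}{2\mu'} .
$$

By Markov's inequality, $Q(U^0)\le(1+1/n)\mathbb EQ(U^0)$ with probability at least $1/(n+1)$. For large $n$, some realization has both properties.

In column $t$, add $d_t$ to one entry indexed by $I_t$ and subtract $d_t$ from entry $n$. Call the matrix of corrections $U^1$. Then $U^0+U^1$ is admissible. Since $\Sigma\preceq m\operatorname{diag}(\Sigma)$ and $\sum_t\Sigma_{tt}X_{tt}\le\kappa(\Sigma)\operatorname{tr}(\Sigma X)$,

$$
Q(U^1)\le\frac{2m}n\sum_t\Sigma_{tt}d_t^2\le m\,\kappa(\Sigma)\,e^{-2a'n}\frac{w(\Sigma)}{4\mu'^2}.
$$

The function $Q^{1/2}$ is a norm, and none of the error terms depends on $\Sigma$. Lemma 1 therefore gives

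$$
\mathcal C(n,\kappa_n)\le\frac1{4\mu'^2}\left\{1+o(1)+\kappa_n^{1/2}e^{-a'n+o(n)}\right\}^2 .\tag{9}
$$

If $a<\log2$, take $a'\in(a,\log2)$, so that the last term in braces tends to zero. Letting $\mu'\uparrow\mu(a')$ and then $a'\downarrow a$ gives $\limsup\mathcal C(n,\kappa_n)\le\Lambda(a)$.

If $a\ge\log2$, then (9) gives $\limsup(2n)^{-1}\log\mathcal C(n,\kappa_n)\le a-a'$. Letting $a'\uparrow\log2$ gives $\mathcal C(n,\kappa_n)\le\kappa_n4^{-n}e^{o(n)}$. ∎

## E. Proof of the lower bounds in Theorem 2

Since $\kappa_n\to\infty$, every fixed $\Sigma$ is eventually included in the supremum. Parts (i) and (iii) of Theorem 1 thus settle the case $a=0$.

Suppose that $a>0$, and fix $a_1\in(0,a)$ with $a_1\ne\log2$. Use the construction of Appendix C with $k=n^3$ and $\sigma=e^{-a_1n}$, keeping $\epsilon$ and $r$ fixed. By (7), $\kappa(\Sigma)\le\kappa_n$ for large $n$. Choose $\lambda$ and $a_2$ as follows.

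- *Case I: $a_1<\log2$.* Fix $\lambda\in(0,\Lambda(a_1))$ and set $a_2=a_1$.
- *Case II: $a_1>\log2$.* Fix $a_2\in(\log2,a_1)$ and set $\lambda=e^{2(a_1-a_2)n}$.

In both cases, $\delta:=n\sigma\sqrt{\lambda m}=e^{-a_2n+o(n)}$. We show that, with probability tending to one over $v_1,\dots,v_k$,

$$
R_n(\Sigma)>(1-\epsilon)^4\lambda\sigma^2m.\tag{10}
$$

**Step 1: a good design gives many accurate subset sums.** Suppose that (8) holds and (10) fails. By Lemma 1, some admissible $U$ has rows $u_i=B\theta_i+\Delta_i$ with

$$
\sum_i|\theta_i|^2\le\lambda n,\qquad\sum_i|\Delta_i|^2\le\lambda\sigma^2mn .
$$

By (2) and the Cauchy–Schwarz inequality, for every $t$,

$$
|\theta(I_t)^\top v_t-n/2|=\Big|\sum_{i\in I_t}\Delta_{it}\Big|\le\delta .
$$

The vector $\Theta=(\theta_1,\dots,\theta_n)$ lies in the ball of radius $\sqrt{\lambda n}$ in $\mathbb R^{nr}$. Fix a deterministic net in this ball with mesh $\delta/(g\sqrt n)$. The ratio of the radius to the mesh is $g/(\sigma\sqrt m)$, so the net can be chosen with $\exp\{O(n^2)\}$ points. Moving $\Theta$ to the nearest net point changes each $\theta(I)^\top v_t$ by at most $\delta$.

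Say that $\Theta$ *serves* $v$ if $|\theta(I)^\top v-n/2|\le2\delta$ for some $I$. We have shown that some net point serves all of $v_1,\dots,v_k$.

**Step 2: a fixed $\Theta$ fails to serve $v$ with probability bounded away from zero.** Fix $\Theta$ in the ball and condition on the direction $\omega$ of $v$. Put $h_I=g\,\theta(I)^\top\omega$, so that $\theta(I)^\top v=\ell h_I$.

For large $n$, the inequality $|\ell h_I-n/2|\le2\delta$ requires $h_I\ge n/2-1$. Its probability over $\ell$ is then at most $4\delta/(\epsilon h_I)\le\delta$. Hence

$$
\mathbb P(\Theta\text{ serves }v\mid\omega)\le\delta\,\mathcal N(\omega),\qquad\mathcal N(\omega)=\#\{I:h_I\ge n/2-1\}.\tag{11}
$$

In Case II, the bound in (11) is at most $2^n\delta$, which tends to zero.

In Case I, we have $1/(2\sqrt\lambda)>\mu(a_1)$. By the definition of $\mu$, there are constants $b,\nu>0$ with

$$
\psi(b)+2\nu=a_1+b/(2\sqrt\lambda).
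$$

Define the nonnegative variable

$$
F(\omega)=\log\sum_Ie^{bh_I/\sqrt\lambda}=\sum_i\log\left(1+e^{bg\,\theta_i^\top\omega/\sqrt\lambda}\right).
$$

By (6), and by the monotonicity and concavity in Lemma 2,

$$
\mathbb EF\le\sum_i\psi(b|\theta_i|/\sqrt\lambda)\le n\psi(b).
$$

By Markov's inequality, $F\le n\{\psi(b)+\nu\}$ with probability at least $\nu/\{\psi(b)+\nu\}$. On this event,

$$
\mathcal N(\omega)\le\exp\{F-b(n/2-1)/\sqrt\lambda\}=O(e^{(a_1-\nu)n}),
$$

and the bound in (11) tends to zero.

In both cases, there is thus a constant $c>0$, not depending on $\Theta$, such that $\mathbb P(\Theta\text{ serves }v)\le1-c$ for large $n$.

**Step 3: conclusion.** By independence and a union bound, some net point serves all of $v_1,\dots,v_k$ with probability at most $\exp\{O(n^2)\}(1-c)^{n^3}$, which tends to zero. This proves (10). Together with (7), it gives

$$
\mathcal C(n,\kappa_n)\ge(1-\epsilon)^6\lambda\qquad\text{for large }n.
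$$

If $a<\log2$, let $\epsilon\downarrow0$, $\lambda\uparrow\Lambda(a_1)$ and $a_1\uparrow a$. This gives $\liminf\mathcal C(n,\kappa_n)\ge\Lambda(a)$.

If $a\ge\log2$, Case I with $a_1\uparrow\log2$ shows that $\mathcal C(n,\kappa_n)\to\infty$. This also gives the required exponential order when $a=\log2$.

If $a>\log2$, Case II with $a_1\uparrow a$ and $a_2\downarrow\log2$ gives $\liminf(2n)^{-1}\log\mathcal C(n,\kappa_n)\ge a-\log2$.

All matrices used have positive entries and, for large $n$, satisfy $m\le2n^3$. ∎

## F. Proof of Theorem 3

The matrix with $n/2$ rows equal to $x$ and $n/2$ rows equal to $-x$ is admissible. Hence $w\le V\le R_n\le s$.

**Part (i).** The matrix $\operatorname{diag}(\sigma_t^2)$ is feasible in (3), which gives the lower bound. The contribution of $K$ to $x^\top\Sigma x$ is a sum of $(m/2)^2$ mixed second differences with step $1/m$. Each is at most $M_K/m^2$.

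**Part (ii).** Let $D=\operatorname{diag}(x)$ and $P=D\Sigma^{-1}D$. The matrix $(1-\rho^2)P$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and adjacent off-diagonal entries $\rho$. Thus $P$ has nonnegative entries and row sums at most $(1+\rho)/(1-\rho)$. It follows that $\Sigma\succeq\{(1-\rho)/(1+\rho)\}I$, which gives the lower bound.

Let $d=D\Sigma D\mathbf 1$. Summing geometric series gives

$$
d_t=\frac{1-\rho+\rho(-\rho)^{t-1}+\rho(-\rho)^{m-t}}{1+\rho},\qquad
s(\Sigma)=\sum_td_t=m\frac{1-\rho}{1+\rho}+\frac{2\rho(1-\rho^m)}{(1+\rho)^2}.
$$

The last term is at most $1/2$.

Suppose that $\rho\le(\sqrt5-1)/2$. Exactly one of $t-1$ and $m-t$ is odd, so $(1+\rho)d_t\ge1-\rho-\rho^2\ge0$. Put $W=\operatorname{diag}(d)$. Since $Pd=\mathbf 1$, the matrix $PW$ has nonnegative entries and unit row sums, and so has spectral radius one. It is similar to $P^{1/2}WP^{1/2}$, whence $W\preceq P^{-1}=D\Sigma D$. Conjugating by $D$ gives $W\preceq\Sigma$. Therefore $w\ge\operatorname{tr}W=s$.

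If $\rho>(\sqrt5-1)/2$, then $d_2<0$ for large $m$. Multiplying the second coordinate of $x$ by $1+\epsilon$ gives a vector that is feasible in (4). Its cost $s+2\epsilon d_2+\epsilon^2$ is less than $s$ for small $\epsilon>0$.

**Part (iii).** Condition on the assignment matrix. Let $p_t$ be the treated fraction in interval $t$, and put $q_t=p_t(1-p_t)$. The least squares weights are $u_{it}=(A_{it}-p_t)/(2q_t)$.

Fix an odd $t$, and let $c_t$ be the empirical covariance of $A_{it}$ and $A_{i,t+1}$ across days. It equals $q_t$ times a difference of two proportions, so $|c_t|\le q_t$. Hence

$$
\frac1n\sum_i(u_{it}+2u_{i,t+1})^2=\frac1{4q_t}+\frac1{q_{t+1}}+\frac{c_t}{q_tq_{t+1}}\ge\frac1{4q_t}\ge1 .
$$

Summing over odd $t$ gives $Q(U)\ge m/2$.

For the upper bound, give half of the days the weights $(2,-1,2,-1,\dots)$ and the other half their negatives. Let $I_t$ index $n/4$ positive entries when $t$ is odd, and all $n/2$ positive entries when $t$ is even. Then (2) holds, every $\xi_{ij}$ cancels, and $Q(U)=5\sigma^2m/2$. ∎

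## G. Proofs of Propositions 1–3

**An information bound.** Suppose that a scalar parameter $\theta$ enters the outcome equation for day $i$ through the term $\theta f_i$, where $f_{it}$ is a known function of the data available once $A_{it}$ is chosen. Write $\Sigma=CC^\top$ with $C$ lower triangular. The score is $\sum_i(C^{-1}f_i)^\top C^{-1}e_i$, which is a sum of martingale differences over $(i,t)$. Under any design, the Fisher information is therefore $\sum_i\mathbb Ef_i^\top\Sigma^{-1}f_i$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes MSE is at least the reciprocal of the sum of the average Fisher information and the information of the prior. The prior density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$ has information $\pi^2/\theta_0^2$. If $f_i^\top\Sigma^{-1}f_i\le\mathcal I$ always, it follows that

$$
\sup_{|\theta|\le\theta_0}\mathbb E(\widehat\theta-\theta)^2\ge(n\mathcal I+\pi^2/\theta_0^2)^{-1}.\tag{12}
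$$

**Proof of Proposition 1.** Here $f_i=Wx_i/2$, where $x_{it}=2A_{it}-1$. Since $0\preceq W\preceq\Sigma$, we have $W\Sigma^{-1}W\preceq W$. We may thus take $\mathcal I=\operatorname{tr}W/4$. Both DE and ATE are affine in $\theta$ with slope $\operatorname{tr}W$, so (12) gives the result. ∎

**Proof of Proposition 2.** Let $Z_{it}=(1,S_{it}^\top,A_{it})^\top$ and $Z^*_{it}=(1,S_{it}^\top,u_{it})^\top$. Since $\Gamma\equiv0$, the pair $(u_i,A_i)$ is independent of the states and the errors. The last row of $\mathbb EZ^*_{it}Z_{it}^\top$ is therefore $(0,\dots,0,1/2)$. Its upper left block is nonsingular, so the matrix is invertible and the last row of its inverse is $(0,\dots,0,2)$. By the law of large numbers and the central limit theorem,

$$
\sqrt n(\widehat{\mathrm{DE}}-\mathrm{DE})=\frac2{\sqrt n}\sum_iu_i^\top e_i+o_p(1)\xrightarrow{d}N(0,4v),\qquad v=\frac\pi2\operatorname{tr}(\Sigma\widehat X).
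$$

Finally, $(1-\epsilon)\operatorname{tr}(\Sigma\widehat X)\le\operatorname{tr}(\widehat\Sigma\widehat X)=w(\widehat\Sigma)\le(1+\epsilon)w(\Sigma)$. ∎

**Proof of Proposition 3.** Take $\gamma(t)=\theta$, $\beta(t)=\rho\theta$ and $\beta_0(t)=-(\theta/2)\sum_{j\le t}\rho^{t-j}$. Then $f_{it}=\sum_{j\le t}\rho^{t-j}(A_{ij}-1/2)$. Under every design, $f_{i1}=\pm1/2$ and $f_{it}-\rho f_{i,t-1}=\pm1/2$. Hence

$$
f_i^\top\Sigma^{-1}f_i=\frac14+\frac{m-1}{4(1-\rho^2)}\le\frac m{4(1-\rho^2)} .
$$

Since $\mathrm{DE}=m\theta$, the result follows from (12) on letting $\theta_0\to\infty$. ∎
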